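\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\favg}{f_{\mathrm{avg}}}
\newcommand{\cavg}{c_{\mathrm{avg}}}

\title{Adaptive Combinatorial Maximization:\\ A Short Proof by Counting Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the guarantee of Weitzman and Sabato for Bayesian adaptive combinatorial maximization, which bounds the utility of a policy in terms of its maximal gain ratio and the adaptive submodularity ratio of the utility function. The known proof couples a sequence of sub-policies, bounds the progress between consecutive ones, and solves a recurrence. We prove the full guarantee without any of these steps. A pigeonhole argument shows that selections with a small gain contribute little utility in total, and a harmonic sum finishes the proof. The same inequality gives the guarantee for minimum cost coverage, with a slightly smaller additive constant.
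\end{abstract}

\noindent\textbf{Keywords:} Adaptive submodularity, maximal gain ratio, minimum cost coverage

\section{Introduction}\label{sec:intro}
In adaptive combinatorial maximization, a policy selects elements one by one and learns the hidden state of each element that it selects. Its utility depends on the selected set and on the states. Active learning is a typical example, with data points as elements and labels as states. In the Bayesian version of the problem, the states are drawn from a known prior. One seeks either a high expected utility at a given cost, or the maximal utility at a low expected cost.

\citet{GK11} showed that approximate greedy policies are near-optimal for the first objective if the utility function is adaptive monotone and adaptive submodular. \citet{FS19} relaxed submodularity for greedy policies, by means of the \emph{adaptive submodularity ratio}. \citet{EKM21} compared policies by their expected costs instead of their worst-case costs. \citet{WS24} unified these directions. Their main theorem applies to general policies, and measures the quality of a policy by its \emph{maximal gain ratio}.

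In this work, we give a simpler proof of that theorem. The only previous proof that we know of tracks the policy through a chain of longer and longer sub-policies. We instead pool the selections from all runs of the policy and group them by their expected marginal gain. For each value $\lambda$, we look at a single sub-policy, whose cost is just large enough to force it to make a selection with gain at most $\lambda$. Two sub-policies are never compared with each other. This paper provides:
\begin{itemize}
\item An inequality that bounds the total contribution of the selections with a small gain;
\item A short, self-contained proof of the maximization guarantee of \citet{WS24}, which remains valid if their threshold sub-policies are replaced by arbitrary ones of the same costs;
\item A derivation of their coverage guarantee from the same inequality.
\end{itemize}
Table~\ref{tab:comparison} sets the two proofs of the maximization guarantee side by side.

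\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
 & WS24 & \textbf{This work}\\
\midrule
Comparison with the optimum & standard bound at termination & the same bound\\
Form of the sub-policies & threshold rules, shown to be unique & arbitrary\\
Relation between sub-policies & nested, by coupling random bits & none\\
Central estimate & increment between neighbors & pigeonhole at one gain value\\
Last step & recurrence and induction & harmonic sum\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. WS24: \citet{WS24}.}
\label{tab:comparison}
\end{table}

\paragraph{Paper structure.} Section~\ref{sec:related} describes the origins of the ideas that we use, and Section~\ref{sec:prelim} sets up the problem. The guarantees are stated in Section~\ref{sec:main}. Section~\ref{sec:proof} proves the maximization guarantee, and Section~\ref{sec:conclusion} concludes. Coverage is treated in Appendix~\ref{app:cover}.

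\section{Related Work}\label{sec:related}
The closest works are \citet{WS24} and \citet{EKM21}. The latter introduced the threshold sub-policies, the recurrence, and the use of Markov's inequality for coverage, which we also use in the appendix. Our Lemma~\ref{lem:stop} is a standard step. It appears in various forms in both works, and earlier in \citet{GK11} and \citet{FS19}.

Charging the cost of a selection to the utility that it gains, and adding up the charges in a harmonic sum, is the classical analysis of greedy set cover \citep{J74,L75,C79}. We also use a familiar bound: a sum of $i$ numbers from a collection is at most $i\lambda$ plus the total excess of the collection over $\lambda$ \citep[see, e.g.,][]{OT03}. Our contribution is to show that these two tools, joined by a pigeonhole argument, make the chain of sub-policies unnecessary.

For greedy policies in more restricted settings, there are coverage guarantees that do not depend on the number of elements. \citet{HKP21} gave a tight one for independent states. \citet{ACN22} gave one for adaptive submodular functions, using a harmonic sum along each realization together with non-completion probabilities. Neither result covers general policies or functions that are not adaptive submodular.

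\section{Preliminaries}\label{sec:prelim}
We use the setting of \citet{WS24}. The utility function and the prior are fixed throughout, so we omit them from the notation. Logarithms are natural, and $x_+:=\max\{x,0\}$.

\subsection{Definitions and Notation}
The set $V$ of elements and the set $Y$ of states are finite. A \emph{realization} $\phi:V\to Y$ is drawn from a prior $p$. A \emph{partial realization} $\psi$ assigns states to a subset $\dom(\psi)\subseteq V$, and $\phi\sim\psi$ means that $\phi$ extends $\psi$. We condition only on partial realizations of positive probability. The utility of $A\subseteq V$ under $\phi$ is $f(A,\phi)$.

A \emph{policy} $\pi$ repeatedly selects a new element and observes its state, until it terminates. Its decisions depend on its past observations and on random bits that are independent of $\phi$. Let $E(\pi,\phi)$ be the set that it selects. Its expected utility and expected cost are
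\[
\favg(\pi):=\E[f(E(\pi,\phi),\phi)],\qquad \cavg(\pi):=\E[\,|E(\pi,\phi)|\,].
\]
Its \emph{height} is the largest possible size of $E(\pi,\phi)$. A \emph{sub-policy} of $\pi$ follows $\pi$ but may stop sooner. The expected marginal gains, or simply \emph{gains}, of an element and of a policy are
\begin{align*}
\Delta(v\mid\psi)&:=\E[f(\dom(\psi)\cup\{v\},\phi)-f(\dom(\psi),\phi)\mid\phi\sim\psi],\\
\Delta(\pi\mid\psi)&:=\E[f(\dom(\psi)\cup E(\pi,\phi),\phi)-f(\dom(\psi),\phi)\mid\phi\sim\psi].
\end{align*}

In a run of $\pi$, let $x_1,\ldots,x_T$ be the selected elements, let $\psi_t$ consist of the first $t$ observations, and let $g_t:=\Delta(x_t\mid\psi_{t-1})$. The random bits and the first $t-1$ observations determine whether $T\ge t$ and, if so, $x_t$. Given them, $\phi$ is distributed as $p$ conditioned on $\phi\sim\psi_{t-1}$. Thus $g_t$ is the conditional expectation of the change in utility at step $t$. Summing over $t$ gives
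\begin{equation}\label{eq:sum}
\favg(\pi)=f_\emptyset+\E\sum_{t\le T}g_t,\qquad\text{where } f_\emptyset:=\E[f(\emptyset,\phi)].
\end{equation}

\subsection{Properties of utility functions and policies}
The function $f$ is \emph{adaptive monotone} if all the gains $\Delta(v\mid\psi)$ are non-negative. Its \emph{adaptive submodularity ratio} $\gamma_{n,k}$ is the largest $\gamma\in[0,1]$ such that
\begin{equation}\label{eq:gamma}
\gamma\cdot\Delta(\pi\mid\psi)\le\sum_{v\in V}\P[v\in E(\pi,\phi)\mid\phi\sim\psi]\cdot\Delta(v\mid\psi)
\end{equation}
whenever $|\dom(\psi)|\le n$ and $\pi$ has height at most $k$.

The \emph{threshold sub-policy} $\pi^{\tau,\rho}$ tosses a coin before the run. With probability $\rho$, it stops $\pi$ once all remaining elements have gain less than $\tau$. Otherwise, it stops $\pi$ once they all have gain at most $\tau$. For an integer $1\le i\le\cavg(\pi)$, let $\pi_i$ be a threshold sub-policy of expected cost $i$.\footnote{To see that one exists, list all possible gains as $\tau_1>\dots>\tau_s$. Then $\pi^{\tau_1,0}$ selects nothing, $\pi^{\tau_j,1}=\pi^{\tau_{j+1},0}$, and $\pi^{\tau_s,1}=\pi$. The expected cost is affine in $\rho$, so it takes every value in $[0,\cavg(\pi)]$. Our proofs hold for any choice of $\pi_i$, so uniqueness is not needed.}

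Over all runs of $\pi_i$ with positive probability, let $\Delta^u_{\pi,i}$ be the largest gain of any element at termination, and let $\Delta^l_{\pi,i}$ be the smallest gain of any selection. The \emph{maximal gain ratio} is $\beta_\pi:=\max_i\Delta^u_{\pi,i}/\Delta^l_{\pi,i}$. We use only that $\beta_\pi\ge0$ and
\begin{equation}\label{eq:beta}
\Delta^u_{\pi,i}\le\beta_\pi\cdot\Delta^l_{\pi,i}\qquad\text{for all integers }1\le i\le\cavg(\pi).
\end{equation}
We assume that $\beta_\pi<\infty$ and $\gamma_{n,k}>0$, since the guarantees are vacuous otherwise.

\subsection{Previous approximation guarantees}
For adaptive monotone and adaptive submodular $f\ge0$, \citet{EKM21} showed that a threshold sub-policy $\pi$ of a greedy policy, with integer expected cost $l$, satisfies
\begin{equation}\label{eq:ekm}
\favg(\pi)\ge\left(1-\exp\left(-\frac{l}{\cavg(\pi^*)+1}\right)\right)\favg(\pi^*)
\end{equation}
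for every policy $\pi^*$. \citet{WS24} removed both the greediness and the submodularity assumptions, by multiplying $\cavg(\pi^*)$ by $\beta_\pi/\gamma_{n,k}$. We do not rely on either result.

\section{Main results}\label{sec:main}
Our main result is a new proof of the following guarantee for utility maximization.

\begin{theorem}[\citealp{WS24}, Theorem 1]\label{thm:max}
Suppose that $f$ is non-negative and adaptive monotone. If $\pi$ has height $n$ and integer expected cost $l$, then every policy $\pi^*$ of height $k$ satisfies
\[
\favg(\pi)\ge\left(1-\exp\left(-l\Big/\Big(\frac{\beta_\pi}{\gamma_{n,k}}\,\cavg(\pi^*)+1\Big)\right)\right)\favg(\pi^*).
\]
\end{theorem}
The original statement asks that $\pi$ terminate at a threshold, which is formalized there as $\pi=\pi'_l$ for some policy $\pi'$ and integer $l$. Such a policy has expected cost $l$, so Theorem~\ref{thm:max} contains the original statement in full.

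The same method gives the companion guarantee for minimum cost coverage.

\begin{theorem}\label{thm:cover}
Suppose that $f$ is adaptive monotone and takes values in $[0,Q-\eta]\cup\{Q\}$, where $0<\eta\le Q$. Suppose that $\pi$ has height $n\ge1$ and makes no further selection once its utility is $Q$, and that $\pi^*$ has height $k$ and always ends with utility $Q$. Then
\[
\cavg(\pi)\le\Big(\frac{\beta_\pi}{\gamma_{n,k}}\,\cavg(\pi^*)+1\Big)\log\frac{nQ}{\eta}+\frac e2.
\]
\end{theorem}
This is Theorem 2 of \citet{WS24}, with $e/2$ in place of $2$. The assumption that $\pi$ stops at utility $Q$ is implicit there, and is used in the last step of their proof. Appendix~\ref{app:cover} shows that it cannot be dropped.

\section{The Contribution of Small Gains}\label{sec:proof}
This section proves Theorem~\ref{thm:max}. Let $f$ be non-negative and adaptive monotone, and let $\pi$ and $\pi^*$ have heights $n$ and $k$. Write
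\[
l:=\cavg(\pi),\quad c^*:=\cavg(\pi^*),\quad \gamma:=\gamma_{n,k},\quad a:=\beta_\pi c^*/\gamma,\quad R:=\favg(\pi^*)-\favg(\pi).
\]
We begin with the standard fact that a policy which leaves only small gains behind is nearly as good as $\pi^*$.

\begin{lemma}\label{lem:stop}
Let $\sigma$ have height at most $n$. If, with probability one, all elements have gain at most $u$ when $\sigma$ terminates, then $\favg(\pi^*)\le\favg(\sigma)+uc^*/\gamma$.
\end{lemma}
\begin{proof}
Give $\sigma$ and $\pi^*$ independent random bits, and let $\psi$ be the final partial realization of $\sigma$. Running $\sigma$ after $\pi^*$, reusing any states already observed, only adds non-negative terms to Eq.~\eqref{eq:sum}. Hence
\[
\favg(\pi^*)\le\E[f(E(\pi^*,\phi)\cup E(\sigma,\phi),\phi)]=\favg(\sigma)+\E[\Delta(\pi^*\mid\psi)].
\]
By Eq.~\eqref{eq:gamma}, $\gamma\Delta(\pi^*\mid\psi)\le u\,\E[\,|E(\pi^*,\phi)|\mid\phi\sim\psi]$, and the right-hand side has expectation $uc^*$.
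\end{proof}

Now split the gains $g_1,\ldots,g_T$ of $\pi$ at a value $\lambda\ge0$. We count the large gains and add up the small ones:
\[
N(\lambda):=\E\sum_{t\le T}\one[g_t>\lambda],\qquad M(\lambda):=\E\sum_{t\le T}g_t\,\one[g_t\le\lambda].
\]

\begin{lemma}\label{lem:small}
If $i:=\lfloor N(\lambda)\rfloor+1$ is at most $l$, then $R+M(\lambda)\le(a+1)\lambda$.
\end{lemma}
\begin{proof}
The sub-policy $\pi_i$ makes $i>N(\lambda)$ selections in expectation, so with positive probability one of them has gain at most $\lambda$. By Eq.~\eqref{eq:beta}, $\Delta^u_{\pi,i}\le\beta_\pi\lambda$, and Lemma~\ref{lem:stop} gives
\begin{equation}\label{eq:close}
\favg(\pi^*)\le\favg(\pi_i)+a\lambda.
\end{equation}
Every selection of $\pi_i$ is a selection of $\pi$, and $g_t\le\lambda+(g_t-\lambda)_+$. Applying Eq.~\eqref{eq:sum} to $\pi_i$ and then to $\pi$,
\[
\favg(\pi_i)\le f_\emptyset+\lambda i+\E\sum_{t\le T}(g_t-\lambda)_+=\favg(\pi)-M(\lambda)+\lambda\,(i-N(\lambda)).
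\]
Substitute this in Eq.~\eqref{eq:close} and use $i-N(\lambda)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
We may assume that $R>0$. Let $\lambda_1<\dots<\lambda_m$ be the values that the gains $g_t$ take with positive probability, and let $w_j$ be the expected number of selections with gain $\lambda_j$. Set $y_0:=R$ and $y_j:=R+M(\lambda_j)=y_{j-1}+w_j\lambda_j$. Since $N(\lambda_j)<l$ and $l$ is an integer, Lemma~\ref{lem:small} gives $0<y_j\le(a+1)\lambda_j$ for $j\ge1$. Therefore,
\[
l=\sum_{j=1}^m w_j=\sum_{j=1}^m\frac{y_j-y_{j-1}}{\lambda_j}\le(a+1)\sum_{j=1}^m\frac{y_j-y_{j-1}}{y_j}\le(a+1)\int_{R}^{y_m}\frac{dy}{y}=(a+1)\log\frac{y_m}{R}.
\]
By Eq.~\eqref{eq:sum}, $y_m=\favg(\pi^*)-f_\emptyset\le\favg(\pi^*)$. Thus $R\le e^{-l/(a+1)}\favg(\pi^*)$, which is the stated bound.
\end{proof}

We close the section with two remarks. First, the proof never uses the fact that $\pi_i$ is a threshold rule. Any sub-policy of expected cost $i$ will do, and it may be chosen separately for each $i$ to minimize $\Delta^u_{\pi,i}/\Delta^l_{\pi,i}$. The same is true of the proof of Theorem~\ref{thm:cover}.

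Second, the $+1$ in the guarantee comes only from rounding $N(\lambda)$ to an integer, and for approximate greedy policies it can be avoided. Suppose that each selection of $\pi$ has at least $1/\alpha$ times the largest available gain. Suppose also that, for some $\tau$, $\pi$ selects only when the largest gain is at least $\tau$, and terminates only when it is at most $\tau$. Then $\tau\le\alpha\lambda_j$ for all $j$. Let $\sigma$ stop $\pi$ just before its first selection with gain at most $\lambda_j$, if there is one. All gains are at most $\alpha\lambda_j$ when $\sigma$ terminates, and $\favg(\sigma)\le\favg(\pi)-M(\lambda_j)$. Lemma~\ref{lem:stop} thus gives $y_j\le\alpha c^*\lambda_j/\gamma$. For $c^*>0$ and any real cost $l$, the same sum yields
\[
\favg(\pi)\ge\big(1-e^{-\gamma l/(\alpha c^*)}\big)\favg(\pi^*).
\]
For $\alpha=\gamma=1$, this is Eq.~\eqref{eq:ekm} without the $+1$.

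\section{Conclusion}\label{sec:conclusion}
We have shown that the guarantees based on the maximal gain ratio follow from a single inequality: the gap to the optimum, together with all the utility gained in steps of size at most $\lambda$, is at most $(a+1)\lambda$ for each gain value $\lambda$ covered by Lemma~\ref{lem:small}. Each instance of this inequality needs only one sub-policy. Threshold rules are therefore one convenient way to certify the quality of a policy, and it would be interesting to find natural policies for which other stopping rules certify much more.

\appendix
\section{Proving the coverage guarantee}\label{app:cover}
We keep the notation of Section~\ref{sec:proof}. Here $l$ need not be an integer, which Lemma~\ref{lem:small} does not require.

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Let $b:=a+1$, and let $D(\lambda):=l-N(\lambda)$ be the expected number of selections with gain at most $\lambda$. Since $0\le f\le Q=\favg(\pi^*)$, we have $R\ge0$ and $M(\lambda)\le Q$. We claim that for all $\lambda\ge0$,
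\begin{equation}\label{eq:two}
M(\lambda)\le b\lambda\qquad\text{and}\qquad D(\lambda)\le1+na\lambda/\eta.
\end{equation}
If $D(\lambda)<1$, both are immediate, as $M(\lambda)\le\lambda D(\lambda)$. Otherwise $i=\lfloor N(\lambda)\rfloor+1\le l$, and Lemma~\ref{lem:small} gives the first bound. By Eq.~\eqref{eq:close} and Markov's inequality, $\pi_i$ ends with utility at most $Q-\eta$ with probability at most $a\lambda/\eta$. Only in this event can $\pi$ continue past $\pi_i$, and it then makes at most $n$ more selections. Hence $l\le i+na\lambda/\eta$, which gives the second bound.

For any $g\ge0$ and $\mu>0$, checking the cases $g\le\mu$ and $g>\mu$ shows that
\[
1=\frac1\mu\int_0^\mu\one[g\le\lambda]\,d\lambda+\int_\mu^\infty\frac{g\,\one[g\le\lambda]}{\lambda^2}\,d\lambda.
\]
Sum this over the gains of $\pi$ and take expectations, with $\mu:=2\eta/n$. By Eq.~\eqref{eq:two},
\[
l=\frac1\mu\int_0^\mu D(\lambda)\,d\lambda+\int_\mu^\infty\frac{M(\lambda)}{\lambda^2}\,d\lambda\le b+\int_\mu^\infty\frac{\min\{b\lambda,Q\}}{\lambda^2}\,d\lambda.
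\]
We finish using the inequality $x(2-\log x)\le e$, valid for $x>0$. If $2b\le n$, then $\mu\le Q/b$, and the last integral equals $b\log(Q/(b\mu))+b$. Therefore,
\[
l\le b\log\frac{nQ}{\eta}+b\,(2-\log(2b))\le b\log\frac{nQ}{\eta}+\frac e2.
\]
If $2b>n$, then $l\le n\le\frac n2\log n+\frac e2\le b\log\frac{nQ}{\eta}+\frac e2$.
\end{proof}

Finally, we show that the stopping assumption in Theorem~\ref{thm:cover} is needed, by adapting the usual hard instance for greedy set cover. Arrange $d=2(2^n-1)$ points, identified with $\mathbb{Z}_d$, in two rows and $n$ columns, where column $j$ has $2^{n-j}$ points in each row. Let $V$ consist of the two rows, the $n$ columns and the empty set. The states are independent and uniform in $\mathbb{Z}_d$. Let $f(A,\phi)$ be $1$ if the sum of all $n+3$ states lies in some member of $A$, and $0$ otherwise, so that $Q=\eta=1$.

Any $n+2$ states are independent of this sum. Hence, up to $n+2$ observations, the conditional expected utility is the fraction of points covered, and $\gamma_{n,2}=1$. Selecting both rows always gives utility $1$, so we may take $c^*=k=2$. The policy $\pi$ that selects all $n$ columns in order is greedy and its gains halve at each step, so $\beta_\pi=1/2$. Without the stopping assumption, the bound with additive constant $2$ would give $n\le2\log n+2$, which is false for $n\ge6$.

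\end{document}
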